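\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools, enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\SubG}{\mathrm{SubG}}

\begin{document}

\title{Dimension-Free Wasserstein Subadditivity and the Central Limit Theorem for Sub-Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The squared $2$-Wasserstein distance to the standard Gaussian is subadditive over mixtures $\sum_j \alpha_j S_j$ of independent sources, a property that underlies optimal-transport approaches to Independent Component Analysis (ICA). We determine how much of this distance is lost by mixing. For isotropic sub-Gaussian sources in $\R^d$, the weights $\alpha_j^2$ in the subadditivity inequality can be replaced by $\alpha_j^4 \log^3(e/|\alpha_j|)$, up to a factor that depends only on the sub-Gaussian constant. In particular, a normalized sum of $n$ such vectors lies within Wasserstein distance $O(\sqrt{d/n} \log^{3/2} n)$ of the Gaussian. Earlier bounds for this class were of order $d/\sqrt{n}$, and the rate $\sqrt{d/n}$ required a Poincar\'e inequality or similar regularity. Our rate is optimal up to the logarithm. We also show that no dimension-free convergence holds under tails $\exp(-x^p)$ with $p < 2$. The proof combines alternating conditional expectations across noise levels with an approximate strong data processing inequality that holds for every sub-Gaussian distribution.
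\end{abstract}

\section*{Introduction}

Independent component analysis rests on the principle that mixing independent sources brings them closer to a Gaussian distribution \citep{comon}. \citet{laplante} turn this principle into a method for source separation and causal discovery by measuring non-Gaussianity with the Wasserstein distance $\Delta(S) \coloneqq \W(S, \gamma_d)$ to the standard Gaussian $\gamma_d$. For independent standardized sources and a unit vector $\alpha$,
\begin{equation} \label{eq:subadditivity}
\Delta\Bigl( \sum_{j = 1}^n \alpha_j S_j \Bigr)^2 \leq \sum_{j = 1}^n \alpha_j^2 \, \Delta(S_j)^2.
\end{equation}
Their identifiability theorems follow from the strictness of this inequality for nontrivial mixtures of scalar sources, at most one of which is Gaussian.

Strictness does not say how much non-Gaussianity disappears. The right-hand side of \eqref{eq:subadditivity} is the same for a single source and for the normalized sum of a million copies of it, although the latter is nearly Gaussian. Standard quantitative central limit theorems do not fill this gap, because their bounds depend on moments and do not become small with $\Delta(S_j)$.

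The gap widens when each source is a vector in $\R^d$, such as a signal with dependent samples. Inequality~\eqref{eq:subadditivity} does not involve $d$, and its right-hand side is at most $2d$. By contrast, the available central limit theorems for general sub-Gaussian vectors bound the left-hand side by $d^2/n$ for equal weights. They give no information until the number of sources exceeds the dimension.

\bigbreak

We prove one inequality that closes both gaps. Sub-Gaussian tails are the only regularity it needs. The sources may be discrete, their supports may be disconnected, and their coordinates need only be uncorrelated.

\paragraph{Main Contributions.}

We show that the weights $\alpha_j^2$ in \eqref{eq:subadditivity} can be replaced by $C K^4 \alpha_j^4 \log^3(e/|\alpha_j|)$, where $K$ is the sub-Gaussian constant and $C$ is universal (Theorem~\ref{thm:main}). This gives the rate $\sqrt{d/n}$, up to a logarithm of $n$, in the Wasserstein central limit theorem for all isotropic sub-Gaussian vectors (Corollary~\ref{cor:clt}). It also lowers the sample size sufficient for Gaussian approximation on convex sets from about $d^{5/2}$ to about $d^{3/2}$ (Corollary~\ref{cor:convex}). The Wasserstein rate is optimal up to the logarithm, and the tail exponent cannot be lowered (Proposition~\ref{prop:optimality}). The main tool is a data processing inequality that takes the place of the Poincar\'e inequality (Proposition~\ref{prop:sdpi}). Finally, we show that any unmixing matrix achieving a fixed fraction of the optimal Wasserstein ICA objective is correlated with individual sources, uniformly in their number and dimension (Corollary~\ref{cor:ica}).

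\section{Related Work}

Inequality~\eqref{eq:subadditivity} goes back to \citet{mallows} and \citet{tanaka}, and its equality case was also studied by \citet{johnsonsamworth}. \citet{laplante} and \citet{jha} independently applied it to ICA. For scalar summands, \citet{rio} obtained the rate $n^{-1/2}$ under a fourth moment.

In dimension $d$, \citet{zhai} proved a bound of order $\beta \sqrt{d/n} \log n$ on the distance between a normalized sum and the Gaussian, for summands of norm at most $\beta$. \citet{emz} reduced the logarithm to its square root. Isotropy forces $\beta \geq \sqrt{d}$, so both bounds are at least $d/\sqrt{n}$. The fourth-moment bound of \citet{bonis} has no logarithm, but it is also never below that order. Recent extensions to martingales appear in \citet{fks}.

The rate $\sqrt{d/n}$ was obtained by \citet{cfp} under a Poincar\'e inequality with bounded constant, building on the Stein kernel bounds of \citet{lnp}. Rates of this type are also known for log-concave summands \citep{emz, fathi, fangkoikelc}. These hypotheses exclude all discrete distributions. To our knowledge, no bound of smaller order than $d/\sqrt{n}$ was available for the whole sub-Gaussian class.

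Bounds proportional to the initial non-Gaussianity are known for relative entropy and Fisher information, again under a Poincar\'e inequality \citep{abbnrate, johnsonbarron}. The entropy bound of \citet{abbnrate}, which is governed by $\sum_j \alpha_j^4$, is the closest in form to Theorem~\ref{thm:main}.

\bigbreak

Several parts of our argument are borrowed. The coupling in Lemma~\ref{lem:energy} comes from the F\"ollmer process, as used by \citet{lehec}, \citet{emz}, and \citet{mikulincer}. Writing the score of a smoothed sum as a conditional expectation of one term per summand, with all terms sharing the same Gaussian noise, follows \citet{bonis}. Alternating conditional expectations between a vector and a noisy observation of it are the transition operator of the proximal sampler \citep{lst}. Data processing for that channel was studied by \citet{klartag}. The new steps are the defective data processing inequality of Proposition~\ref{prop:sdpi} and the multiscale representation of Proposition~\ref{prop:representation}.

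\section{Transport and Information Preliminaries} \label{sec:preliminaries}

Throughout, $n$ is the number of sources and $d$ is the dimension of each one. We write $|\cdot|$ for the Euclidean norm, $\Vert \cdot \Vert_F$ for the Frobenius norm, and $\Vert U \Vert_q \coloneqq (\E|U|^q)^{1/q}$. Relative entropy is denoted by $\KL$ and mutual information by $I$, both in nats. A random vector stands for its law inside $\W$ and $\KL$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

\begin{definition}[Wasserstein Non-Gaussianity]
For square-integrable random vectors in $\R^d$, let $\W(U, V)$ be the infimum of $\Vert U - V \Vert_2$ over all couplings, and set $\Delta(U) \coloneqq \W(U, \gamma_d)$. We call $U$ \emph{isotropic} if $\E[U] = 0$ and $\E[U U^\top] = I_d$.
\end{definition}

The independent coupling gives $\Delta(U)^2 \leq 2d$ for every isotropic $U$.

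\begin{definition}[Sub-Gaussian Random Vector]
We write $U \in \SubG(K)$ if
\[
\forall \lambda \in \R^d, \quad \E\bigl[ \exp\langle \lambda, U \rangle \bigr] \leq \exp\bigl( K^2 |\lambda|^2 / 2 \bigr).
\]
\end{definition}

An isotropic vector can belong to $\SubG(K)$ only if $K \geq 1$. The next lemma lists the known results on which the proofs rely.

\begin{lemma}[Standard Facts] \label{lem:facts}
Let $U, U'$ be square-integrable vectors in $\R^d$, and let $N \sim \gamma_d$ be independent of them.
\begin{enumerate}[label=(\roman*)]
\item If $U \in \SubG(K)$, then $\Vert \E[U \mid V] \Vert_2^2 \leq 2 K^2 I(U; V)$ for every random vector $V$.
\item For $\sigma > 0$, $\KL(U + \sigma N \,\Vert\, U' + \sigma N) \leq \W(U, U')^2 / (2\sigma^2)$.
\item $\Delta(U)^2 \leq 2 \KL(U \,\Vert\, \gamma_d)$.
\item $I(U; tU + \sqrt{t} N) = \frac{1}{2} \int_0^t \Vert U - \E[U \mid sU + \sqrt{s} N] \Vert_2^2 \, ds$.
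\item $\int_0^\infty \KL\bigl( e^{-u} U + \sqrt{1 - e^{-2u}} N \,\Vert\, \gamma_d \bigr) \, du \leq \frac{1}{2} \Delta(U)^2$.
\item Let $N, N'$ be jointly Gaussian with laws $\gamma_d$ and $\E[N' N^\top] = \rho I_d$. If $f$ belongs to the Hermite chaos of degree $k$, then $\E[f(N) \mid N'] = \rho^k f(N')$.
\end{enumerate}
\end{lemma}

Item (i) is the Donsker--Varadhan inequality, applied to linear functions under each conditional law of $U$; see \citet{barnes}. Item (ii) follows from the joint convexity of relative entropy. Item (iii) is due to \citet{talagrand}, and item (iv) to \citet{gsv}. Item (v) follows by integrating the evolution variational inequality $\frac{1}{2} \frac{d}{du} \W(\mu_u, \gamma_d)^2 \leq -\KL(\mu_u \,\Vert\, \gamma_d)$ along the Ornstein--Uhlenbeck flow $(\mu_u)$ \citep[Chapter~11]{ags}. Item (vi) is Mehler's formula.

\section{Quantitative Wasserstein Subadditivity} \label{sec:main}

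\subsection{Sub-Gaussian Model}

We consider sources $S_1, \dots, S_n$ with values in $\R^d$, which need not be identically distributed. We write $\bar{S}_n \coloneqq n^{-1/2} \sum_{j = 1}^n S_j$.

\begin{assumption}[Sub-Gaussian Sources] \label{ass:sources}
The vectors $S_1, \dots, S_n$ are independent, isotropic, and belong to $\SubG(K)$.
\end{assumption}

\subsection{Convergence Guarantees}

\begin{theorem}[Dimension-Free Wasserstein Bound for Mixtures] \label{thm:main}
Suppose Assumption~\ref{ass:sources} holds. There is a universal constant $C$ such that, for every unit vector $\alpha \in \R^n$,
\[
\Delta\Bigl( \sum_{j = 1}^n \alpha_j S_j \Bigr)^2 \leq C K^4 \sum_{j = 1}^n \alpha_j^4 \log^3\Bigl( \frac{e}{|\alpha_j|} \Bigr) \Delta(S_j)^2,
\]
where terms with $\alpha_j = 0$ are omitted.
\end{theorem}

Appendix~\ref{pf:main} proves Theorem~\ref{thm:main}.

\bigbreak

A source with a small weight therefore contributes essentially at fourth order, and in proportion to its own non-Gaussianity. Equal weights and the bound $\Delta(S_j)^2 \leq 2d$ immediately give the following central limit theorem.

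\begin{corollary}[Central Limit Theorem for Sub-Gaussian Vectors] \label{cor:clt}
Suppose Assumption~\ref{ass:sources} holds. Then
\[
\W(\bar{S}_n, \gamma_d) \leq C K^2 \, \frac{\log^{3/2}(en)}{\sqrt{n}} \max_{j} \W(S_j, \gamma_d) \leq C K^2 \sqrt{\frac{2d}{n}} \log^{3/2}(en).
\]
\end{corollary}

The mean squared coupling error per coordinate thus tends to zero with $n$, however large $d$ is. As in \citet{zhai}, a Wasserstein bound also controls the probabilities of convex sets.

\begin{corollary}[Approximation on Convex Sets] \label{cor:convex}
Suppose Assumption~\ref{ass:sources} holds. Then, for every convex Borel set $A \subseteq \R^d$,
\[
\bigl| \mathbb{P}(\bar{S}_n \in A) - \gamma_d(A) \bigr| \leq C \Bigl( \frac{K^4 d^{3/2}}{n} \Bigr)^{1/3} \log(en).
\]
\end{corollary}

Appendix~\ref{pf:convex} proves Corollary~\ref{cor:convex}.

\begin{remark}[Sample Size]
Up to logarithms, this bound is small once $n \gg d^{3/2}$. For the same class of distributions, the bound of \citet{bentkus} needs $n \gg d^{7/2}$, and that of \citet{fangkoike} needs $n \gg d^{5/2}$.
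\end{remark}

\subsection{Optimality}

For $p \in [1, 2)$, let $\mathcal{T}_p$ be the class of isotropic vectors $S$ such that $\Vert \langle \theta, S \rangle \Vert_q \leq 2 q^{1/p}$ for all unit vectors $\theta$ and all $q \geq 1$. This is the moment form of a tail bound $\exp(-c x^p)$ in every direction.

\begin{proposition}[Sharpness of the Rate and of the Tail Exponent] \label{prop:optimality}
Let $p \in [1, 2)$, and consider independent copies of a vector $S$.
\begin{enumerate}[label=(\alph*)]
\item If $S$ is uniform on $\{-1, 1\}^d$, then $S \in \SubG(1)$ and $\Delta(\bar{S}_n)^2 \geq c d / n$ for all $n$ and $d$.
\item For every $d \geq 2$, there is $S \in \mathcal{T}_p$ such that $\Delta(\bar{S}_n)^2 \geq d$ for all $n \leq c \, d^{1 - p/2} / \log d$.
\item For $d = 1$ and every $n$, the supremum of $\Delta(\bar{S}_n) / \Delta(S)$ over non-Gaussian $S \in \mathcal{T}_p$ equals $1$.
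\end{enumerate}
\end{proposition}

Appendix~\ref{pf:optimality} proves Proposition~\ref{prop:optimality}.

\bigbreak

Parts (b) and (c) show that each of the two features of Theorem~\ref{thm:main} fails for $p < 2$. Convergence is no longer dimension-free, and even in dimension one the constant in \eqref{eq:subadditivity} cannot be improved.

\section{Gaussian Observations of a Source} \label{sec:method}

This section states the three results behind Theorem~\ref{thm:main}. Each concerns a single isotropic vector $S$, observed through
\[
Y_t \coloneqq tS + B_t, \quad t \geq 0,
\]
where $B$ is a standard Brownian motion in $\R^d$ independent of $S$. The parameter $t$ is the signal-to-noise ratio.

\subsection{Drift and Wasserstein Distance}

\begin{definition}[Drift] \label{def:drift}
The drift of $S$ and its squared norm are
\[
v_t \coloneqq \E[S - B_t \mid Y_t] = (1 + t) \E[S \mid Y_t] - Y_t, \qquad \phi_S(t) \coloneqq \Vert v_t \Vert_2^2.
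\]
\end{definition}

The drift is $1 + t$ times the difference between the best estimator of $S$ and the best linear one, so it vanishes when $S$ is Gaussian. It determines $\Delta(S)$ up to a factor of two.

\begin{lemma}[Two-Sided Drift Bound] \label{lem:energy}
For every isotropic vector $S$,
\[
\Delta(S)^2 \leq 2 \int_0^\infty \frac{\phi_S(t)}{(1 + t)^3} \, dt \leq 4 \Delta(S)^2.
\]
\end{lemma}

Appendix~\ref{pf:energy} proves Lemma~\ref{lem:energy}.

\subsection{Data Processing without a Poincar\'e Inequality}

We call a random vector $\omega$ \emph{side information} if $(S, \omega)$ is independent of $B$ and $I(\omega; S) < \infty$. For Gaussian $S$, the observation $Y_t$ retains at most a fraction $t$ of the information that $S$ carries about $\omega$. This can fail for sub-Gaussian vectors. If $S = \omega N$, with $N \sim \gamma_d$ and an independent scale $\omega$ taking two positive values, then $|Y_t|$ nearly determines $\omega$ when $d$ is large. The next result shows that the failure is only of second order in $t$.

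\begin{proposition}[Defective Strong Data Processing] \label{prop:sdpi}
Let $S \in \SubG(K)$ be isotropic. For all side information $\omega$ and all $0 < t \leq K^{-2}$,
\[
I(\omega; Y_t) \leq C K^2 \bigl( t \, I(\omega; S) + t^2 \Delta(S)^2 \bigr).
\]
\end{proposition}

Appendix~\ref{pf:sdpi} proves Proposition~\ref{prop:sdpi}.

\subsection{Representation of the Drift}

When $\bar{S}_n$ is observed at signal-to-noise ratio one, each summand is observed at ratio $t = 1/n$, through the same noise. The drift of the sum is a conditional expectation of the normalized sum of the individual drifts. These drifts have norm $O(\sqrt{t}\,\Delta(S_j))$, so the triangle inequality yields no convergence. They are independent given the noise, however, and only their conditional means add up without cancellation. We therefore replace each drift by an equivalent vector whose conditional mean is much smaller.

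\begin{proposition}[Representation with Small Conditional Mean] \label{prop:representation}
Let $S \in \SubG(K)$ be isotropic and let $0 < t \leq K^{-2}$. There is a measurable function $\zeta = \zeta(S, B_t)$ such that $\E[\zeta \mid Y_t] = v_t$ and
\[
\Vert \zeta \Vert_2 \leq C K \sqrt{t} \, \Delta(S), \qquad \bigl\Vert \E[\zeta \mid B_t] \bigr\Vert_2 \leq C K^2 t \log(e/t) \, \Delta(S).
\]
\end{proposition}

Appendix~\ref{pf:representation} proves Proposition~\ref{prop:representation}.

\section{Consequences for Optimal Transport ICA} \label{sec:ica}

Suppose we observe $X_i = \sum_j (W^\star)^{-1}_{ij} S_j$ for $i = 1, \dots, n$, where $W^\star$ is an orthogonal $n \times n$ matrix. For an orthogonal matrix $W$, define
\[
F(W) \coloneqq \sum_{i = 1}^n \Delta\Bigl( \sum_{k = 1}^n W_{ik} X_k \Bigr)^2, \qquad \mu_j(W) \coloneqq \max_i \bigl| (W (W^\star)^{-1})_{ij} \bigr|.
\]
For $d = 1$, $F$ is the oracle objective of \citet{laplante}. For $d > 1$, it measures the non-Gaussianity of whole signals. By \eqref{eq:subadditivity}, its maximum is $F(W^\star) = \sum_j \Delta(S_j)^2$. The number $\mu_j(W)$ is the largest absolute correlation between source $j$ and a recovered component.

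\begin{corollary}[Partial Recovery from a Partial Score] \label{cor:ica}
Suppose Assumption~\ref{ass:sources} holds. For every orthogonal $W$,
\[
F(W) \leq C K^4 \sum_{j = 1}^n \mu_j(W)^2 \log^3\Bigl( \frac{e}{\mu_j(W)} \Bigr) \Delta(S_j)^2.
\]
If $F(W) \geq \eta F(W^\star) > 0$, then the sources with $\mu_j(W) \geq c \eta / K^4$ account for at least a fraction $c \eta / K^4$ of $\sum_j \Delta(S_j)^2$.
\end{corollary}

Appendix~\ref{pf:ica} proves Corollary~\ref{cor:ica}.

\bigbreak

These thresholds do not depend on $n$, on $d$, or on how close the sources are to Gaussian. The bound also shows that the objective is small at a thoroughly mixed starting point. If all entries of $W (W^\star)^{-1}$ are $O(\sqrt{\log n / n})$, then $F(W) / F(W^\star) = O(K^4 \log^4 n / n)$.

\begin{remark}[Causal Orders]
In a linear acyclic model, the standardized residuals of any candidate order are an orthogonal mixture of the standardized structural noises \citep{laplante}. For sub-Gaussian noises, Corollary~\ref{cor:ica} therefore applies to the Wasserstein order objective, with this orthogonal matrix in place of $W (W^\star)^{-1}$.
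\end{remark}

\section*{Conclusion and Perspectives}

Mixing $n$ sub-Gaussian sources with equal weights divides their Wasserstein non-Gaussianity by at least $\sqrt{n}$, up to logarithms and a factor depending on $K$, in every dimension. The Poincar\'e inequality behind earlier bounds of this order can be replaced by a tail condition, and the Gaussian tail exponent is the threshold at which this becomes possible.

We have not determined whether the factor $\log^{3/2} n$ is needed. One logarithm comes from the sum over noise levels in Proposition~\ref{prop:representation}, and the remaining square root from the integral in Lemma~\ref{lem:energy}. We do not claim that the power of $K$ or the exponent $3/2$ in Corollary~\ref{cor:convex} is optimal. Other open directions include Wasserstein distances of higher order, and anisotropic sources, for which an effective rank might replace $d$.

\newpage

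\appendix

\section{Additional Results} \label{sec:additional}

In this appendix and in Appendices~\ref{pf:side} to~\ref{pf:representation}, $S$ is isotropic and $\omega$ is side information. We write
\[
\Delta \coloneqq \Delta(S), \quad H \coloneqq I(\omega; S), \quad v_t^\omega \coloneqq \E[S - B_t \mid Y_t, \omega], \quad \phi^\omega(t) \coloneqq \Vert v_t^\omega \Vert_2^2.
\]
A constant $\omega$ gives back $v_t$ and $\phi_S$.

\begin{lemma}[Drift with Side Information] \label{lem:side}
Let $0 < t \leq t'$.
\begin{enumerate}[label=(\alph*)]
\item If $U$ is an integrable function of $(S, \omega, B_{t'})$, then $\E[U \mid Y_t, \omega] = \E\bigl[ \E[U \mid Y_{t'}, \omega] \mid Y_t, \omega \bigr]$.
\item We have $\E[v_{t'}^\omega \mid Y_t, \omega] = v_t^\omega$. In particular, $\phi^\omega$ is nondecreasing.
\item The quantity $D^\omega(t) \coloneqq \E\, \KL\bigl( \mathrm{Law}(Y_t \mid \omega) \,\Vert\, \mathcal{N}(0, (t + t^2) I_d) \bigr)$ satisfies
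\[
I(\omega; Y_t) \leq D^\omega(t) = \frac{1}{2} \int_0^t \frac{\phi^\omega(s)}{(1 + s)^2} \, ds \leq t (\Delta^2 + 2H).
\]
\item We have $\phi^\omega(1) \leq 24 (\Delta^2 + 2H)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{pf:side} proves Lemma~\ref{lem:side}.

\begin{definition}[Ladder] \label{def:ladder}
Let $S \in \SubG(K)$ and $0 < t \leq K^{-2}$. Let $L \geq 0$ be the integer such that $2^{-L-1} < K^2 t \leq 2^{-L}$, and set $t_\ell \coloneqq 2^{L - \ell} t$ for $0 \leq \ell \leq L$. Thus $t_L = t$ and $K^2 t_\ell \leq 2^{-\ell}$. Starting from $u_0 \coloneqq v_{t_0}^\omega$, define for $0 \leq \ell < L$
\[
r_\ell \coloneqq \E[u_\ell \mid S, \omega], \qquad u_{\ell + 1} \coloneqq \E[r_\ell \mid Y_{t_{\ell + 1}}, \omega],
\]
and set
\[
\zeta \coloneqq u_L + \sum_{\ell = 0}^{L - 1} \E[u_\ell - r_\ell \mid S, \omega, B_t].
\]
\end{definition}

\begin{lemma}[Ladder Decomposition] \label{lem:ladder}
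In the setting of Definition~\ref{def:ladder}, $\E[\zeta \mid Y_t, \omega] = v_t^\omega$ and
\[
\Vert v_t^\omega \Vert_2 \leq \Vert \zeta \Vert_2 \leq \sum_{\ell = 0}^L 2^{-(L - \ell)/2} \Vert u_\ell \Vert_2.
\]
\end{lemma}

Appendix~\ref{pf:ladder} proves Lemma~\ref{lem:ladder}.

\begin{lemma}[One Step of the Ladder] \label{lem:step}
In the setting of Definition~\ref{def:ladder}, for each $\ell < L$ there is side information $\widetilde{\omega}$ such that
\[
K^2 I(\widetilde{\omega}; S) \leq K^2 H + \tfrac{1}{2} \Vert u_\ell \Vert_2^2, \qquad \Vert u_{\ell + 1} \Vert_2^2 \leq 18 K^2 \bigl( H + I(\widetilde{\omega}; Y_{t_{\ell + 1}}) \bigr).
\]
\end{lemma}

Appendix~\ref{pf:step} proves Lemma~\ref{lem:step}. This is the only step in the proof of Theorem~\ref{thm:main} that uses the tails of $S$.

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:side}} \label{pf:side}

\begin{proof}
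(a) We have $Y_t = (t/t') Y_{t'} + b$, where the Brownian bridge variable $b \coloneqq B_t - (t/t') B_{t'}$ is independent of $(S, \omega, B_{t'})$. Hence $\E[U \mid Y_{t'}, \omega, b] = \E[U \mid Y_{t'}, \omega]$. Conditioning both sides on $(Y_t, \omega)$ gives the claim.

\medskip

(b) Apply (a) to $U = S - B_{t'}$. The increment $B_{t'} - B_t$ is centered and independent of $(Y_t, \omega)$, so $\E[U \mid Y_t, \omega] = v_t^\omega$.

\medskip

(c) The first inequality holds because $D^\omega(t) = I(\omega; Y_t) + \KL\bigl( Y_t \,\Vert\, \mathcal{N}(0, (t + t^2) I_d) \bigr)$.

The conditional differential entropy of $Y_t$ given $\omega$ equals $I(S; Y_t \mid \omega) + \frac{d}{2} \log(2 \pi e t)$, and $\E|Y_t|^2 = d(t + t^2)$. Therefore
\[
D^\omega(t) = \frac{d}{2} \log(1 + t) - I(S; Y_t \mid \omega).
\]
Since $(1 + s) S = Y_s + (S - B_s)$ and $\E|S - B_s|^2 = d(1 + s)$, we also have
\[
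\bigl\Vert S - \E[S \mid Y_s, \omega] \bigr\Vert_2^2 = \frac{\Vert S - B_s - v_s^\omega \Vert_2^2}{(1 + s)^2} = \frac{d}{1 + s} - \frac{\phi^\omega(s)}{(1 + s)^2}.
\]
Lemma~\ref{lem:facts}(iv), applied conditionally on $\omega$, now gives the integral formula.

For the last inequality, let $G \sim \gamma_d$ be optimally coupled with $S$ and conditionally independent of $\omega$ given $S$. Then $I(\omega; G) \leq H$. The triangle inequality through $\mathrm{Law}(G \mid \omega)$ and Lemma~\ref{lem:facts}(iii) give
\[
\E\, \W\bigl( \mathrm{Law}(S \mid \omega), \gamma_d \bigr)^2 \leq 2 \Vert S - G \Vert_2^2 + 4 I(\omega; G) \leq 2 \Delta^2 + 4H.
\]
By Lemma~\ref{lem:facts}(ii), applied to $Y_t / t$ with $\sigma^2 = 1/t$, $D^\omega(t)$ is at most $t/2$ times the left-hand side.

\medskip

(d) By (b) and (c),
\[
\frac{\phi^\omega(1)}{12} = \frac{1}{2} \int_1^2 \frac{\phi^\omega(1)}{(1 + s)^2} \, ds \leq D^\omega(2) \leq 2 (\Delta^2 + 2H). \qedhere
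\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:energy}} \label{pf:energy}

\begin{proof}
The Brownian bridge on $[0, t]$ is independent of $(S, B_t)$, so $m_t \coloneqq \E[S \mid Y_t]$ is also the conditional mean of $S$ given $(Y_s)_{s \leq t}$. The process $\widetilde{B}_t \coloneqq Y_t - \int_0^t m_s \, ds$ is therefore a continuous martingale in the filtration of $Y$, with quadratic covariation $t I_d$. By L\'evy's characterization, it is a standard Brownian motion. Moreover,
\[
d\Bigl( \frac{Y_t}{1 + t} \Bigr) = \frac{d\widetilde{B}_t}{1 + t} + \frac{v_t}{(1 + t)^2} \, dt.
\]
As $t \to \infty$, $Y_t / (1 + t) \to S$ in $L^2$. Since $\phi_S(t) \leq d(1 + t)$, the drift term is integrable in $L^2$, and
\[
S = G + \int_0^\infty \frac{v_t}{(1 + t)^2} \, dt, \qquad G \coloneqq \int_0^\infty \frac{d\widetilde{B}_t}{1 + t} \sim \gamma_d.
\]
By Lemma~\ref{lem:side}(b), $\E\langle v_s, v_t \rangle = \phi_S(s)$ for $s \leq t$. Hence
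\[
\Delta^2 \leq \Vert S - G \Vert_2^2 = 2 \int_0^\infty \frac{\phi_S(s)}{(1 + s)^2} \int_s^\infty \frac{dt}{(1 + t)^2} \, ds = 2 \int_0^\infty \frac{\phi_S(s)}{(1 + s)^3} \, ds.
\]

For the second inequality, let $D(t)$ be the quantity of Lemma~\ref{lem:side}(c) with constant $\omega$. Substitute $e^{-2u} = t/(1 + t)$. Then $Y_t / \sqrt{t + t^2}$ has the law $\mu_u$ of $e^{-u} S + \sqrt{1 - e^{-2u}} N$. Tonelli's theorem and Lemma~\ref{lem:facts}(v) yield
\[
2 \int_0^\infty \frac{\phi_S(s)}{(1 + s)^3} \, ds = 4 \int_0^\infty \frac{D(t)}{(1 + t)^2} \, dt = 8 \int_0^\infty e^{-2u} \KL(\mu_u \,\Vert\, \gamma_d) \, du \leq 4 \Delta^2. \qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ladder}} \label{pf:ladder}

\begin{proof}
Let $\Pi$ denote conditional expectation given $(Y_t, \omega)$. Lemma~\ref{lem:side}(a) gives $\Pi r_\ell = \Pi u_{\ell + 1}$ for $\ell < L$. Since $(Y_t, \omega)$ is a function of $(S, \omega, B_t)$,
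\[
\Pi \zeta = \Pi u_L + \sum_{\ell = 0}^{L - 1} (\Pi u_\ell - \Pi u_{\ell + 1}) = \Pi u_0 = v_t^\omega,
\]
where the last equality is Lemma~\ref{lem:side}(b). In particular, $\Vert v_t^\omega \Vert_2 \leq \Vert \zeta \Vert_2$.

Given $(S, \omega)$, the vector $u_\ell - r_\ell$ is a centered function of $B_{t_\ell}$. The standard Gaussian vectors $B_{t_\ell} / \sqrt{t_\ell}$ and $B_t / \sqrt{t}$ have correlation $\sqrt{t / t_\ell} = 2^{-(L - \ell)/2}$. By Lemma~\ref{lem:facts}(vi),
\[
\bigl\Vert \E[u_\ell - r_\ell \mid S, \omega, B_t] \bigr\Vert_2 \leq 2^{-(L - \ell)/2} \Vert u_\ell - r_\ell \Vert_2 \leq 2^{-(L - \ell)/2} \Vert u_\ell \Vert_2.
\]
The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:step}} \label{pf:step}

\begin{proof}
Call a square-integrable random vector $U$ \emph{$\kappa$-controlled} if, for every random vector $V$ on any extension of the probability space,
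\begin{equation} \label{eq:controlled}
\bigl\Vert \E[U \mid V, \omega] \bigr\Vert_2 \leq \kappa \sqrt{2 \bigl( H + I(U; V \mid \omega) \bigr)}.
\end{equation}
Both sides depend only on the law of $(U, V, \omega)$. When checking \eqref{eq:controlled}, we may therefore resample $V$ from its conditional law given $(U, \omega)$. This makes $V$ conditionally independent, given $(U, \omega)$, of all variables on the original space. We use three properties.

First, if $U \in \SubG(\kappa)$ and $I(U; \omega) \leq H$, then $U$ is $\kappa$-controlled. This follows from Lemma~\ref{lem:facts}(i) and the chain rule $I(U; V, \omega) = I(U; \omega) + I(U; V \mid \omega)$.

Second, if $U_1$ is $\kappa_1$-controlled and $U_2$ is $\kappa_2$-controlled, then $U = U_1 + U_2$ is $(\kappa_1 + \kappa_2)$-controlled. Indeed, after resampling $V$, data processing gives $I(U_i; V \mid \omega) \leq I(U; V \mid \omega)$, and the triangle inequality applies.

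Third, if $U_1$ is $\kappa$-controlled and $U = \E[U_1 \mid \mathcal{G}]$ for a $\sigma$-field $\mathcal{G} \supseteq \sigma(\omega)$, then $U$ is $\kappa$-controlled. Indeed, after resampling $V$,
\[
\E[U_1 \mid V, U, \omega] = \E[U_1 \mid U, \omega] = U.
\]
Thus $\E[U \mid V, \omega] = \E[U_1 \mid V, \omega]$, while again $I(U_1; V \mid \omega) \leq I(U; V \mid \omega)$.

\medskip

Since $t_0 \leq 1 \leq K$, both $S$ and $-B_{t_0}$ are $K$-controlled. Hence $S - B_{t_0}$ is $2K$-controlled, and so are $u_0, r_0, u_1, r_1, \dots$ by the third property. Let $N \sim \gamma_d$ be independent of $(S, \omega, B)$, and set
\[
\omega' \coloneqq r_\ell + K N, \qquad \widetilde{\omega} \coloneqq (\omega, \omega').
\]
The vector $\omega'$ is $3K$-controlled. Because $r_\ell$ is a function of $(S, \omega)$, the pair $(S, \widetilde{\omega})$ is independent of $B$. Comparing the conditional law $\mathcal{N}(r_\ell, K^2 I_d)$ of $\omega'$ with $\mathcal{N}(0, K^2 I_d)$ gives
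\[
I(\widetilde{\omega}; S) = H + I(\omega'; S \mid \omega) \leq H + \frac{\Vert r_\ell \Vert_2^2}{2 K^2} \leq H + \frac{\Vert u_\ell \Vert_2^2}{2 K^2}.
\]
Finally, $u_{\ell + 1} = \E[\omega' \mid Y_{t_{\ell + 1}}, \omega]$. Applying \eqref{eq:controlled} with $U = \omega'$ and $V = Y_{t_{\ell + 1}}$,
\[
\Vert u_{\ell + 1} \Vert_2^2 \leq 18 K^2 \bigl( H + I(\omega'; Y_{t_{\ell + 1}} \mid \omega) \bigr) \leq 18 K^2 \bigl( H + I(\widetilde{\omega}; Y_{t_{\ell + 1}}) \bigr). \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sdpi}} \label{pf:sdpi}

\begin{proof}
For $\beta \in [1, 2]$, let $\mathrm{P}(\beta)$ be the following statement. There is a universal constant $C_\beta$ such that, for all side information $\omega$ and all $0 < t \leq K^{-2}$,
\[
K^2 I(\omega; Y_t) \leq C_\beta \bigl( \tau K^2 I(\omega; S) + \tau^\beta \Delta^2 \bigr), \qquad \tau \coloneqq K^2 t.
\]
Lemma~\ref{lem:side}(c) and $K \geq 1$ give $\mathrm{P}(1)$ with $C_1 = 2$. The proposition is $\mathrm{P}(2)$. We reach it through $\mathrm{P}(3/2)$.

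\medskip

\emph{Step 1: decay along the ladder.} We claim that $\mathrm{P}(\beta)$ implies, for every ladder and every $\ell \leq L$,
\begin{equation} \label{eq:decay}
\Vert u_\ell \Vert_2^2 \leq C b_\ell, \qquad b_\ell \coloneqq K^2 H + 2^{-\beta \ell} \Delta^2.
\end{equation}
Since $t_0 \leq 1$, parts (b) and (d) of Lemma~\ref{lem:side} give $\Vert u_0 \Vert_2^2 \leq 48 b_0$. If $b_0 = 0$, all $u_\ell$ vanish, so assume $b_0 > 0$. Apply $\mathrm{P}(\beta)$ to the side information $\widetilde{\omega}$ of Lemma~\ref{lem:step}, using $K^2 t_{\ell + 1} \leq 2^{-\ell - 1}$. With $A \coloneqq 18 (1 + C_\beta)$, we obtain
\begin{align*}
\Vert u_{\ell + 1} \Vert_2^2 &\leq 18 K^2 H + 18 C_\beta \Bigl( 2^{-\ell - 1} \bigl( K^2 H + \tfrac{1}{2} \Vert u_\ell \Vert_2^2 \bigr) + 2^{-\beta (\ell + 1)} \Delta^2 \Bigr) \\
&\leq A 2^{-\ell} \Vert u_\ell \Vert_2^2 + A b_{\ell + 1}.
\end{align*}
As $b_\ell \leq 4 b_{\ell + 1}$, the ratios $x_\ell \coloneqq \Vert u_\ell \Vert_2^2 / b_\ell$ satisfy $x_0 \leq 48$ and
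\[
x_{\ell + 1} \leq 4 A 2^{-\ell} x_\ell + A.
\]
Once $2^\ell \geq 8A$, this gives $x_{\ell + 1} \leq \max\{ x_\ell, 2A \}$. The whole sequence is therefore bounded by a constant depending only on $A$, which proves \eqref{eq:decay}.

\medskip

\emph{Step 2: improving the exponent.} Assume $\mathrm{P}(\beta)$. Lemma~\ref{lem:ladder} and \eqref{eq:decay} give
\[
\sqrt{\phi^\omega(t)} \leq C \Bigl( K \sqrt{H} + 2^{-L/2} \Delta \sum_{\ell = 0}^L 2^{-(\beta - 1) \ell / 2} \Bigr).
\]
Recall that $2^{-L} < 2\tau$. Parts (b) and (c) of Lemma~\ref{lem:side} also give $K^2 I(\omega; Y_t) \leq \frac{\tau}{2} \phi^\omega(t)$.

For $\beta = 1$, the sum equals $L + 1$, and $(L + 1)^2 2^{-L} \leq C 2^{-L/2}$. Hence $\phi^\omega(t) \leq C (K^2 H + \tau^{1/2} \Delta^2)$, which proves $\mathrm{P}(3/2)$.

For $\beta = 3/2$, the sum is bounded. Hence $\phi^\omega(t) \leq C (K^2 H + \tau \Delta^2)$, which proves $\mathrm{P}(2)$.
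\end{proof}

\subsection{Proof of Proposition~\ref{prop:representation}} \label{pf:representation}

\begin{proof}
Take $\zeta$ from Definition~\ref{def:ladder} with constant $\omega$, so that $H = 0$. Since $\mathrm{P}(2)$ holds, \eqref{eq:decay} gives
\[
\Vert u_\ell \Vert_2 \leq C 2^{-\ell} \Delta, \qquad 0 \leq \ell \leq L.
\]
By Lemma~\ref{lem:ladder}, $\E[\zeta \mid Y_t] = v_t$ and $\Vert \zeta \Vert_2 \leq C 2^{-L/2} \Delta \leq C K \sqrt{t} \Delta$.

All $u_\ell$ and $r_\ell$ are centered, and $r_\ell$ is independent of $B$. Therefore
\[
\E[\zeta \mid B_t] = \sum_{\ell = 0}^L \E[u_\ell \mid B_t].
\]
We expand this centered vector in Hermite polynomials of $B_t / \sqrt{t}$.

\medskip

\emph{Degrees at least two.} The vector $u_\ell$ is a function of $(S, B_{t_\ell})$, so $\E[u_\ell \mid B_t] = \E\bigl[ \E[u_\ell \mid B_{t_\ell}] \mid B_t \bigr]$. By Lemma~\ref{lem:facts}(vi), its component of degree at least two has norm at most $(t / t_\ell) \Vert u_\ell \Vert_2$. These components contribute at most
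\[
\sum_{\ell = 0}^L 2^{-(L - \ell)} \Vert u_\ell \Vert_2 \leq C (L + 1) 2^{-L} \Delta \leq C K^2 t \log(e/t) \Delta,
\]
because $2^{-L} < 2 K^2 t$ and $L \leq \log_2(1/t)$.

\medskip

\emph{Degree one.} This component is $t^{-1} \E[\zeta B_t^\top] B_t$, and its norm is $t^{-1/2} \Vert \E[\zeta B_t^\top] \Vert_F$. Isotropy gives
\[
\E[\zeta Y_t^\top] = \E[v_t Y_t^\top] = \E\bigl[ (S - B_t)(tS + B_t)^\top \bigr] = 0,
\]
so $\E[\zeta B_t^\top] = -t \, \E[\zeta S^\top]$. The coordinates of $S$ are orthonormal in $L^2$, so Bessel's inequality gives $\Vert \E[\zeta S^\top] \Vert_F \leq \Vert \zeta \Vert_2$. The component of degree one thus has norm at most $\sqrt{t} \Vert \zeta \Vert_2 \leq C K t \Delta$. Adding the two contributions completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}} \label{pf:main}

\begin{proof}
Discarding zero weights and changing the signs of some sources, we may assume that all $\alpha_j > 0$. The mixture $M \coloneqq \sum_j \alpha_j S_j$ is isotropic. Write $\Delta_j \coloneqq \Delta(S_j)$ and $\phi_j \coloneqq \phi_{S_j}$.

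\medskip

\emph{Step 1: the drift of the mixture.} Fix $T > 0$, and let $N \sim \gamma_d$ be independent of the sources. Set
\[
Y \coloneqq TM + \sqrt{T} N, \qquad t_j \coloneqq \alpha_j^2 T, \qquad Y^{(j)} \coloneqq t_j S_j + \sqrt{t_j} N.
\]
If $t_j \leq K^{-2}$, let $\zeta_j$ be the function given by Proposition~\ref{prop:representation} for $S_j$ and $t_j$, evaluated at $(S_j, \sqrt{t_j} N)$. Otherwise, let $\zeta_j \coloneqq \E[S_j - \sqrt{t_j} N \mid Y^{(j)}]$. In both cases, $\zeta_j$ is a function of $(S_j, N)$ and
\[
\E\bigl[ S_j - \sqrt{t_j} N - \zeta_j \mid Y^{(j)} \bigr] = 0.
\]
The other sources are independent of $(S_j, N)$, so they may be added to the conditioning. Since $Y = Y^{(j)} / \alpha_j + T \sum_{k \neq j} \alpha_k S_k$, the same conditional expectation vanishes given $Y$. Moreover, $\sum_j \alpha_j \sqrt{t_j} = \sqrt{T}$. Multiplying by $\alpha_j$ and summing yields
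\[
\E\bigl[ M - \sqrt{T} N \mid Y \bigr] = \E\Bigl[ \sum_j \alpha_j \zeta_j \Bigm| Y \Bigr].
\]
The $\zeta_j$ are independent given $N$. Decomposing the second moment given $N$, and applying the Cauchy--Schwarz inequality with $\sum_j \alpha_j^2 = 1$, we get
\[
\phi_M(T) \leq \sum_j \alpha_j^2 \Vert \zeta_j \Vert_2^2 + \Bigl\Vert \sum_j \alpha_j \E[\zeta_j \mid N] \Bigr\Vert_2^2 \leq \sum_j \Bigl( \alpha_j^2 \Vert \zeta_j \Vert_2^2 + \bigl\Vert \E[\zeta_j \mid N] \bigr\Vert_2^2 \Bigr).
\]
By Proposition~\ref{prop:representation}, the $j$-th term is at most
\[
e_j(T) \coloneqq
\begin{cases}
C K^4 \alpha_j^4 \Delta_j^2 \Bigl( T + T^2 \log^2 \dfrac{e}{\alpha_j^2 T} \Bigr) & \text{if } \alpha_j^2 T \leq K^{-2}, \\[2mm]
2 \phi_j(\alpha_j^2 T) & \text{otherwise.}
\end{cases}
\]

\emph{Step 2: integration.} By Lemma~\ref{lem:energy},
\begin{equation} \label{eq:integration}
\Delta(M)^2 \leq 2 \sum_j \int_0^\infty \frac{e_j(T)}{(1 + T)^3} \, dT.
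\end{equation}
Let $\Lambda_j \coloneqq \log(e / \alpha_j^2) \geq 1$. For $T \leq 1$, we have $T \log(e / (\alpha_j^2 T)) \leq \Lambda_j T \log(e/T) \leq \Lambda_j$. For $1 \leq T \leq \alpha_j^{-2}$, we have $1 \leq \log(e / (\alpha_j^2 T)) \leq \Lambda_j$. Hence
\[
\int_0^{\alpha_j^{-2}} \frac{T^2}{(1 + T)^3} \log^2 \frac{e}{\alpha_j^2 T} \, dT \leq \Lambda_j^2 + \Lambda_j^2 \int_1^{\alpha_j^{-2}} \frac{dT}{T} = \Lambda_j^3.
\]
Since also $\int_0^\infty T (1 + T)^{-3} \, dT = 1/2$, the range $\alpha_j^2 T \leq K^{-2}$ contributes at most $C K^4 \alpha_j^4 \Lambda_j^3 \Delta_j^2$ to \eqref{eq:integration}.

On the remaining range, substitute $t = \alpha_j^2 T$. Lemma~\ref{lem:side} shows that $\phi_j(t) \leq 24 \Delta_j^2$ for $t \leq 1$. Together with the upper bound of Lemma~\ref{lem:energy}, this gives
\begin{align*}
\int_{(K \alpha_j)^{-2}}^\infty \frac{\phi_j(\alpha_j^2 T)}{(1 + T)^3} \, dT \leq \alpha_j^4 \int_{K^{-2}}^\infty \frac{\phi_j(t)}{t^3} \, dt &\leq \alpha_j^4 \Bigl( 12 K^4 \Delta_j^2 + 8 \int_1^\infty \frac{\phi_j(t)}{(1 + t)^3} \, dt \Bigr) \\
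&\leq 28 K^4 \alpha_j^4 \Delta_j^2.
\end{align*}
Inserting both estimates in \eqref{eq:integration} and using $\Lambda_j \leq 2 \log(e / \alpha_j)$ proves the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}} \label{pf:convex}

\begin{proof}
For a convex set $A$, the points within distance $\varepsilon$ of its boundary have Gaussian measure at most $C d^{1/4} \varepsilon$ \citep{ball, bentkus}. Couple $\bar{S}_n$ optimally with $G \sim \gamma_d$. If exactly one of them lies in $A$, then either $G$ is within distance $\varepsilon$ of the boundary or $|\bar{S}_n - G| > \varepsilon$. By Markov's inequality,
\[
\bigl| \mathbb{P}(\bar{S}_n \in A) - \gamma_d(A) \bigr| \leq C d^{1/4} \varepsilon + \frac{\Delta(\bar{S}_n)^2}{\varepsilon^2}.
\]
Minimizing over $\varepsilon > 0$ gives $C \bigl( d^{1/2} \Delta(\bar{S}_n)^2 \bigr)^{1/3}$, and Corollary~\ref{cor:clt} concludes.
\end{proof}

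\subsection{Proof of Proposition~\ref{prop:optimality}} \label{pf:optimality}

\begin{proof}
(a) The inequality $\cosh x \leq e^{x^2/2}$ gives $S \in \SubG(1)$. Each coordinate of $\bar{S}_n$ lies in a fixed translate of $h \mathbb{Z}$, with $h = 2/\sqrt{n}$. The squared distance to this lattice integrates to $h^3/12$ over each period. The interval $[-2, 2]$ contains at least $\sqrt{n}$ disjoint periods, and the standard Gaussian density is bounded below on it. Each coordinate therefore contributes at least $c/n$ to the cost of any coupling.

\medskip

(b) Let $k \coloneqq 2 \lceil d^{p/2} \rceil$. Take a uniformly random polynomial of degree less than $k$ over the field with $2^{\lceil \log_2 d \rceil}$ elements. Evaluate it at $d$ distinct points, and convert one bit of each value into a sign. This standard construction gives a vector $S \in \{-1, 1\}^d$ with $k$-wise independent uniform coordinates and at most $(2d)^k$ possible values. It is isotropic because $k \geq 2$.

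Let $\theta$ be a unit vector. The even moments of $\langle \theta, S \rangle$ up to order $k$ are those of a sum of independent signs. Rounding $q$ up to an even integer, Khintchine's inequality gives $\Vert \langle \theta, S \rangle \Vert_q \leq \sqrt{2q}$ for $1 \leq q \leq k$. For $q > k$, we have $|\langle \theta, S \rangle| \leq \sqrt{d} \leq q^{1/p}$. Hence $S \in \mathcal{T}_p$.

The sum $\bar{S}_n$ takes at most $(2d)^{kn}$ values. For any coupling with $G \sim \gamma_d$, Lemma~\ref{lem:facts}(i) gives
\[
\E\langle \bar{S}_n, G \rangle \leq \sqrt{d} \, \bigl\Vert \E[G \mid \bar{S}_n] \bigr\Vert_2 \leq \sqrt{2 d k n \log(2d)}.
\]
This is at most $d/2$ when $n \leq d / (8 k \log(2d))$, and then $\E|\bar{S}_n - G|^2 \geq d$.

\medskip

(c) The ratio is at most $1$ by \eqref{eq:subadditivity}. For large $R$, set $\varepsilon \coloneqq e^{-R^p}$ and $\sigma \coloneqq \sqrt{1 - \varepsilon R^2}$. Let $S \coloneqq \sigma g + R \xi$, where $g \sim \gamma_1$, and $\xi$ is independent of $g$, equal to $\pm 1$ with probability $\varepsilon/2$ each and to $0$ otherwise. Then $S$ is standardized and non-Gaussian. It belongs to $\mathcal{T}_p$ because $\Vert g \Vert_q \leq \sqrt{q}$ and $\Vert R \xi \Vert_q = R e^{-R^p/q} \leq q^{1/p}$. Coupling $S$ with $g$ shows that, as $R \to \infty$,
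\[
\Delta(S)^2 \leq (1 - \sigma)^2 + \varepsilon R^2 = (1 + o(1)) \varepsilon R^2.
\]

Fix $a \in (p/2, 1)$, and let $f(x) \coloneqq \max\{ |x| - R^a, 0 \}$. Since $f$ is $1$-Lipschitz,
\[
\Delta(\bar{S}_n) \geq \Vert f(\bar{S}_n) \Vert_2 - \Vert f(g) \Vert_2.
\]
We have $\Vert f(g) \Vert_2^2 \leq e^{-R^{2a}/2} = o(\varepsilon)$. With probability $(1 - o(1)) n \varepsilon$, exactly one of the $n$ copies of $\xi$ is nonzero and the Gaussian part of $\bar{S}_n$ is at most $R^a$ in absolute value. On that event, $f(\bar{S}_n) \geq R / \sqrt{n} - 2 R^a$. Thus $\Delta(\bar{S}_n)^2 \geq (1 - o(1)) \varepsilon R^2$, and the ratio tends to $1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ica}} \label{pf:ica}

\begin{proof}
Let $Q \coloneqq W (W^\star)^{-1}$, whose rows and columns are unit vectors. The function $\psi(x) \coloneqq x^2 \log^3(e^{3/2} / x)$, with $\psi(0) \coloneqq 0$, is nondecreasing on $[0, 1]$. Applying Theorem~\ref{thm:main} to each row gives
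\[
F(W) \leq C K^4 \sum_j \Delta(S_j)^2 \sum_i Q_{ij}^2 \, \psi(|Q_{ij}|) \leq C K^4 \sum_j \psi\bigl( \mu_j(W) \bigr) \Delta(S_j)^2.
\]
The first claim follows because $\log(e^{3/2} / x) \leq \frac{3}{2} \log(e/x)$ on $(0, 1]$.

For the second claim, let $w_j \coloneqq \Delta(S_j)^2 / F(W^\star)$. Since $\psi(x) \leq Cx$, the hypothesis gives $\sum_j w_j \mu_j(W) \geq 2\delta$ with $\delta \coloneqq c \eta / K^4$. As $\mu_j(W) \leq 1$ and $\sum_j w_j = 1$, the indices with $\mu_j(W) \geq \delta$ have total weight at least $\delta$.
\end{proof}

\end{document}
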